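# The optimal copy–dynamics trade-off for ground-state observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shadow tomography estimates $M$ observables from poly-logarithmically many copies of a state, while Hamiltonian evolution allows a single ground-state copy to be read repeatedly. Here we prove that these two advantages cannot be combined. Given $P$ copies of a $d$-dimensional ground state with gap $\Delta$ and $P$-parallel black-box evolution, the optimal elapsed Hamiltonian time for additive error $\varepsilon$ is

$$\widetilde\Theta\left[\frac1\Delta\left(\frac{\sqrt{\min\{M,d\}}}{P\varepsilon}+\frac{d}{P+d}\right)\right].$$

This holds at low and high precision alike, for all $P$ up to within logarithmic factors of the point where copies alone suffice. For one copy and small constant error, the lower bound rises from $\Omega(1/\Delta)$ to $\Omega(\sqrt M/\Delta)$ in large dimension. The exponent $1/2$ persists until $\Omega(\varepsilon^{-2}\log M)$ copies are supplied. The second term is unavoidable even for one observable and reflects the limits of optimal cloning. Our matching protocols return all supplied copies nearly unchanged. These results settle both regions that Wada and Yoshioka left unresolved in the copy–dynamics landscape of multi-observable estimation.

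## I. Introduction

There are two ways to avoid preparing a ground state afresh for every property of interest. Shadow tomography [4] measures a stock of copies jointly, and $O(\varepsilon^{-2}\log^2M)$ copies now suffice for any $M$ observables [5,6]. Dynamics-assisted readout uses the Hamiltonian to protect or restore a single copy [2,3]. Dynamics also makes shadow tomography of Gibbs states efficient, still with order $\varepsilon^{-2}\log M$ copies [7].

Wada and Yoshioka [1] placed copies and dynamics in one model. They gave a catalytic protocol with elapsed Hamiltonian time $\widetilde O[\Delta^{-1}(\sqrt M/(P\varepsilon)+1)]$. For $P\ll\varepsilon^{-2}$, they proved the lower bound

$$\Omega\left(\frac{\min\{1/\varepsilon,\sqrt M,\sqrt d\}}{P\varepsilon\Delta}\right).$$

Two regions remained open. When $M\gg\varepsilon^{-2}$, the lower bound does not grow with $M$. It therefore allows a shadow tomography that uses one copy and $\mathrm{polylog}(M)$ evolution time. When $P\gg\sqrt M/\varepsilon$, the upper bound stays on a plateau at $1/\Delta$ while the lower bound keeps falling. Their landscape also assumes $M\lesssim d$.

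In this work, we close both gaps and remove that assumption. Two new lower bounds show that the factor $\sqrt M$ and the plateau are unavoidable in large dimension, even if every copy is consumed. Two new protocols attain the smaller optimal cost when $M$ or $P$ exceeds $d$.

## II. Main results

### A. Setup: copy-scarce estimation of observables

Let $H$ be a black-box Hamiltonian on $\mathbb C^d$ with unique ground state $|\psi\rangle$ and gap at least $\Delta$. Given known observables $O_1,\dots,O_M$ of norm at most one, a protocol must estimate every $\mu_j=\langle\psi|O_j|\psi\rangle$ to error $\varepsilon$, with joint success probability $2/3$. It receives $P$ copies of $|\psi\rangle$ and may evolve $P$ registers at once (Methods IV A). We write $T^*$ for the least worst-case elapsed time. Throughout, $M\ge2$ and $d\ge8$, and $c,C$ denote sufficiently small and large universal constants.

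### B. Optimal copy–dynamics trade-off

**Theorem 1 (Optimal trade-off).** *Let $\varepsilon\le c$ and $P\le c\max\{\varepsilon^{-1},\varepsilon^{-2}/\log(M/\varepsilon)\}$. Then*

$$T^*=\widetilde\Theta\left[\frac1\Delta\left(\frac{\sqrt{\min\{M,d\}}}{P\varepsilon}+\frac{d}{P+d}\right)\right],\tag{1}$$

*where the hidden factors are poly-logarithmic in $M/\varepsilon$ and independent of $d$. The upper bound is attained with return error and failure probability $\delta$, at an additional cost poly-logarithmic in $1/\delta$.*

Since $T^*=0$ for $P\ge C\varepsilon^{-2}\log^2M$ [5,6], this determines the trade-off outside a poly-logarithmic window around $P=\varepsilon^{-2}$. The table compares bounds on $\Delta T^*$ in the range of Theorem 1, suppressing logarithms.

| Regime | Lower bound [1] | Upper bound [1] | Theorem 1 |
|---|---|---|---|
| $\varepsilon^{-2}\le M\le d$ | $1/(P\varepsilon^2)$ | $\sqrt M/(P\varepsilon)$ | $\sqrt M/(P\varepsilon)$ |
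| $\varepsilon^{-2}\le d\le M$ | $1/(P\varepsilon^2)$ | $\min\{\sqrt M,d\}/(P\varepsilon)$ | $\sqrt d/(P\varepsilon)$ |
| $\sqrt M/\varepsilon\le P\le d$ | $\sqrt M/(P\varepsilon)$ | $1$ | $1$ |
| $M\le d\le P$, $\sqrt M/\varepsilon\le P$ | $\sqrt M/(P\varepsilon)$ | $1$ | $(\sqrt M/\varepsilon+d)/P$ |

### C. No shadow tomography from scarce copies

**Theorem 2 (Square-root lower bound, informal).** *For $d\ge M\log M$, there are $M$ commuting observables that require $T=\Omega(\sqrt M/(P\varepsilon\Delta))$ throughout the range of Theorem 1. For $M^{-1/5}\le\varepsilon\le c$ and all $P\le c\varepsilon^{-2}\log M$, there are commuting observables that require*

$$T\ge\frac{\sqrt M}{P\varepsilon\Delta}\,e^{-C\sqrt{(1+P\varepsilon^2)\log M}}.\tag{2}$$

Commuting observables can be estimated from $O(\varepsilon^{-2}\log M)$ copies without dynamics. By Eq. (2), any polynomial saving in $M$ already requires a constant fraction of those copies.

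The hard Hamiltonians are $\Delta(\mathbb 1-|\psi\rangle\langle\psi|)$. Thus one copy and a reflection about $|\psi\rangle$ require $\Omega(\sqrt M/\varepsilon)$ queries, whereas $O(\varepsilon^{-2}\log M)$ uses of a preparation circuit suffice. For $P\le c/\varepsilon$, the square-root bound holds for *every* list of at most $\varepsilon d$ Pauli-$Z$ strings, such as the correlators $Z_iZ_j$.

### D. The inverse-gap plateau

**Theorem 3 (Plateau lower bound, informal).** *In the range of Theorem 1, estimating even one observable requires $T=\widetilde\Omega\big(\Delta^{-1}d/(P+d)\big)$.*

For many-body systems $d\gg P$, so the plateau of Ref. [1] is necessary whether or not the copies are returned.

### E. Parallel catalytic replication

**Theorem 4 (Catalytic replication, informal).** *For all $P,r\ge1$, one can produce $r$ new ground-state copies and return the supplied ones in elapsed time $\widetilde O[\Delta^{-1}(\sqrt{dr}/P+d/(P+d))]$.*

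Shadow tomography on the new copies gives Eq. (1) for $M>d$. Hao, Li, Liu and Zhan [8], sharpening the complexity-theoretic no-cloning theorem [9], showed that $r\ll d$ new copies cost $\Theta(\sqrt{dr})$ sequential reflections. Theorem 4 adds a linear speed-up in $P$ and covers all $r$.

## III. Outlook

In the copy-scarce regime, catalytic return has no leading-order cost for multi-observable estimation. We have not determined the exact shape of the transition near $P=\varepsilon^{-2}$, nor the cost of return beyond it. Our lower bounds concern black-box Hamiltonians, so a faster readout must exploit structure such as locality. Our upper bounds count Hamiltonian time only, and making them gate-efficient remains open.

## IV. Methods

### A. $P$-parallel access model

We use the model of Ref. [1]. A bound on $\|H\|$ is known. A protocol alternates arbitrary $H$-independent operations with segments generated by $\sum_{a=1}^PC_a\otimes H^{(a)}$. Here $C_a\in\{0,\pm\mathbb 1,\pm|1\rangle\langle1|\}$ acts on a control qubit of device $a$. The elapsed time $T$ is the sum of the segment durations.

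### B. Key ideas behind the lower bounds

For Theorem 2, we plant up to order $\varepsilon^{-2}$ weak biases among the observables, as in statistical-query lower bounds [15]. Random signs on the amplitudes make the state hard to clone. We purify these signs into a *record* register. This is Zhandry's technique [11], applied to state reflections in Refs. [8,12]. The record acts like a list of classical samples.

Adversary arguments [1,13,14] track overlaps between runs on neighboring inputs. Our new step is to weight the overlap by the square root of the likelihood ratio of the record. This cancels exactly the part of the Hamiltonian difference that does not shrink with $M$. The weight must be clipped, because a protocol can steer the record toward atypical values. We show that a record can be atypical for only a few observables at once.

For Theorem 3, we hide a sign in the middle of a chain of random states. Hidden chains were used against parallel fast-forwarding in a discrete oracle model [10]. We combine a Lieb–Robinson-type recursion [16] with monogamy of entanglement to show that parallelism raises the propagation speed by at most about $1+P/d$.

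### C. Key ideas behind the protocols

Following Refs. [1,17], we kick back the expectation value of a random linear combination of observables as a phase. Truncating its spectrum, in the spirit of Ref. [18], removes all factors of $\log d$. For a complete operator basis, each excitation of the probe turns out to be a copy of $|\psi\rangle|\bar\psi\rangle$, which gives Theorem 4.

When $P>d$, we encode $d$ devices into $P$ with Werner's optimal cloner [19] and confine the evolution to the code space. This accelerates the dynamics by a factor of order $P/d$. A probabilistic transfer of evolution time between systems was studied in Ref. [20].

---

# Supplementary Materials

## S1. Notation and preliminaries

Set $N=\min\{M,d\}$ and $N'=\min\{M,d/\log d\}$. In the lower bounds, all measurements are deferred to the end.

Suppose the input depends on uniformly random signs $z=(z_u)$, and let $\Psi_z$ be the protocol state. We study the normalized state $\Psi\propto\sum_z\Psi_z\otimes|z\rangle$ and call the last register the *record*. It has an orthonormal basis $|S\rangle\propto\sum_z\prod_{u\in S}z_u|z\rangle$ indexed by sets. Multiplication by $z_u$ maps $|S\rangle$ to $|S\oplus u\rangle$, where $\oplus$ toggles membership. Operations independent of $H$ do not act on the record.

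Let $F$ act on the record. If an output event has probability at least $p\ge1/2$ in $\Psi$ and at most $1-p$ in $\Psi'$, splitting over the event and its complement gives

$$|\langle\Psi|F|\Psi'\rangle|\le2\sqrt{p(1-p)}\,\|F\|.\tag{S1}$$

We use the following known results.

- **Singular value transformation [21].** Given a block encoding of a Hermitian $X$ with $\|X\|\le1$, one can block-encode $e^{itX}$ to error $\delta$ with $O(|t|+\log(1/\delta))$ calls. If $X$ has no eigenvalue in $(-g,g)$, one can block-encode a Hermitian $\delta$-approximation of $\operatorname{sgn}X$ with $O(g^{-1}\log(1/\delta))$ calls. Each construction adds $O(1)$ ancilla qubits.
- **Shadow tomography [5, Theorem 1.2; 6, Theorem 1.1].** Any $M$ known observables of norm at most one can be estimated to error $\varepsilon$, with failure probability $\delta$, from $O(\varepsilon^{-2}\log M\log(M/\delta))$ copies.

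## S2. Lower bounds on elapsed Hamiltonian time

### A. Hard Hamiltonian family and its properties

Put $\theta=25\varepsilon\le1/400$. The family is specified by a $K\times D$ sign matrix $\chi$ with rows $\chi_s$, and an integer $m$. We write $\chi_{R,S}$ for a submatrix and use two choices.

*Random choice.* Let $D=2\min\{\lfloor d/2\rfloor,M^2\}$, $K=\min\{M,D/2\}$ and $\chi=[\Xi,-\Xi]$, where $\Xi$ has independent uniform signs. Then $K=\Theta(N)$ and $D\le2K^2$.

By Hoeffding's inequality on $1/4$-nets, an $a\times b$ submatrix of $\Xi$ has norm above $t$ with probability at most $9^{a+b}e^{-t^2/8}$. There are at most $D^{a+b}$ such submatrices. Hence, with probability at least $0.9$,

$$\|\chi\|^2\le C_0D,\qquad\|\chi_{R,S}\|^2\le\kappa(|R|+|S|)\quad\text{for all }R,S,\tag{S2}$$

where $C_0\ge1$ is universal and $\kappa=C\log K\ge1$. Fix such a matrix and set $m=\min\{\lfloor1/(C_0\theta^2)\rfloor,\lfloor K/2\rfloor\}$.

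*Pauli choice.* Let $D=d=2^q$, $K=M$ and $m=1$. The rows are the diagonals of distinct nonidentity $Z$ strings, so $\|\chi\|^2=D$.

The observables are $O_s=\sum_{u=1}^D\chi_s(u)|u\rangle\langle u|$, padded with zero observables if $K<M$. For $R\subseteq[K]$, write $f_R=\sum_{s\in R}\chi_s$. For sets with $|B|=m$ and $|A|=m-1$, define

$$p_B=\frac1D\Big(1+\tfrac12\sin(\theta f_B)\Big),\qquad p_A=\frac1D\Big(1+\tfrac12\cos\theta\,\sin(\theta f_A)\Big).$$

These are probability distributions on $[D]$, because the values of $f_A$ and $f_B$ are symmetric about zero. For either distribution $p$ and signs $z\in\{\pm1\}^D$, the input is

$$|\psi\rangle=\sum_uz_u\sqrt{p(u)}\,|u\rangle,\qquad H=\Delta(\mathbb 1-|\psi\rangle\langle\psi|).$$

Its expectation values, denoted $\mu_s(A)$ or $\mu_s(B)$, do not depend on $z$.

Below, $B$ is uniform, $s$ is uniform in $B$, and $A=B\setminus\{s\}$. Given $B$, the index $s$ is uniform over $m$ values. Given $A$, it is uniform over at least $K/2$ values.

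**Lemma S1 (Hard family).** *Let $r=p_B/p_A-1$. For $R\in\{A,B\}$, let $w_R=\sin\theta\cos(\theta f_R)/(2Dp_R)$. Then:*

1. *Pointwise, $|w_R|\le\theta$ and $r=\chi_sw_A=\chi_sw_B+O(\theta^2)$.*
2. *$\mu_s(B)-\mu_s(A)\ge5\varepsilon$.*
3. *Every input satisfies $\sum_j\mu_j^2\le2C_0$.*

*Proof.* The addition formula gives $p_B-p_A=\chi_s\sin\theta\cos(\theta f_A)/(2D)$. The first claim follows from $1/2\le Dp_R\le3/2$ and $|f_A-f_B|=1$.

The average of $f_A^2$ over $u$ is at most $C_0(m-1)\le\theta^{-2}$, so the average of $\cos(\theta f_A)$ is at least $1/2$. Therefore $\mu_s(B)-\mu_s(A)\ge(\sin\theta)/4\ge5\varepsilon$. Finally, $\sum_j\mu_j^2\le\|\chi\|^2\|p\|_2^2\le2C_0$. ∎

### B. Likelihood-weighted progress

Write $\alpha=\sqrt{p_A}$ and $\beta=\sqrt{p_B}=e^\ell\alpha$, where $\ell=\frac12\log(1+r)$. Then $|\ell|\le\theta$ and $|\ell-r/2|\le\theta^2/2$. For a record $S\subseteq[D]$, put $L(S)=\sum_{u\in S}\ell(u)$.

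Fix a smooth odd function $h$ with bounded first and second derivatives, such that $h(t)=t$ on $[0,1]$ and $0\le h(t)\le\min\{t,2\}$ for $t\ge0$. For $\Lambda\ge1/200$, set $\phi(t)=e^{\Lambda h(t/\Lambda)}$ and $E=e^{2\Lambda}$. This clipped exponential satisfies

$$\phi(t)=e^t\ \text{ for }|t|\le\Lambda,\qquad E^{-1}\le\phi\le E,\qquad\phi(t)\le\max\{1,e^t\},\qquad|\phi'|,|\phi''|\le CE.$$

For an integer $n\ge1$, define diagonal operators on the record by

$$G(S)=\phi(L(S)),\qquad g(S)=\max\{0,1-|S|/n\},\qquad F=gG.$$

Both $G$ and $F$ depend on $(A,s)$. Our progress function at elapsed time $t$ is

$$W_t=\mathbb E\,\langle\Psi_B(t)|F|\Psi_A(t)\rangle .$$

Call $s\notin A$ *exceptional* for $(A,S)$ if $|L(S)|>\Lambda/2$.

**Lemma S2 (Progress accumulation).** *Suppose that every $(A,S)$ with $|S|\le n$ has at most $k$ exceptional indices. Let $\rho$ be the maximum of $\|\chi_{B,S}\|^2$ over $|B|=m$ and $|S|\le n$. Then*

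$$|W_T-W_0|\le CEP\Delta T\left[\frac1{\sqrt{nD}}+\theta\sqrt{\frac{m+k}{mK}}+\theta\sqrt{\frac{\rho}{mD}}\right].\tag{S3}$$

*Proof.* Operations between segments preserve $W$. Let $Q_A,Q_B$ be the purified ground-state projectors, acting on register $a$ and the record. During a segment, $|\dot W|$ is at most $\Delta$ times the sum over $a$ of

$$\mathbb E\,\big|\langle\Psi_B|C_a(Q_BF-FQ_A)|\Psi_A\rangle\big|.$$

We bound this quantity for a fixed $a$ in three steps.

*Step 1: block decomposition.* For each $S$, identify $\operatorname{span}\{|u\rangle|S\oplus u\rangle:u\in[D]\}$ with $\mathbb C^D$. These blocks are mutually orthogonal. On each of them $Q_A=|\alpha\rangle\langle\alpha|$ and $Q_B=|\beta\rangle\langle\beta|$, while $g$ and $G$ are diagonal. The projectors vanish outside the blocks, and $g$ vanishes on blocks with $|S|>n$. So only blocks with $|S|\le n$ contribute. Write

$$Q_BF-FQ_A=[Q_B,g]\,G+g\,(Q_BG-GQ_A).$$

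On block $S$, the operator $g$ is a constant plus at most $2/n$ times the indicator $1_S$. Since $\|[Q_B,1_S]\|\le\|1_S\beta\|\le\sqrt{2n/D}$, the first term has norm $O(E/\sqrt{nD})$.

For the second term, on block $S$ we have $Q_BG-GQ_A=|\beta\rangle\langle v|+|v'\rangle\langle\alpha|$, where

$$v(u)=G(S\oplus u)\beta(u)-G(S)\alpha(u),\qquad v'(u)=G(S)\beta(u)-G(S\oplus u)\alpha(u).$$

*Step 2: cancellation.* Let $\sigma_u=-1$ for $u\in S$ and $\sigma_u=1$ otherwise, so that $L(S\oplus u)=L(S)+\sigma_u\ell(u)$. Taylor expansion at $L(S)$ gives

$$v(u)=\alpha(u)\big[\tfrac12(\phi+\sigma_u\phi')r(u)+O(E\theta^2)\big],\qquad v'(u)=\alpha(u)\big[\tfrac12(\phi-\sigma_u\phi')r(u)+O(E\theta^2)\big].$$

If $s$ is not exceptional and $u\notin S$, then $G(S\oplus u)=G(S)e^{\ell(u)}$. In that case $v(u)=G(S)r(u)\alpha(u)$ and $v'(u)=0$ hold *exactly*.

Let $\iota\in\{0,1\}$ indicate that $s$ is exceptional. Using Lemma S1, we obtain

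$$v=(a_1+a_21_S)\,\chi_sw_A\alpha+e,\qquad v'=(\iota a_3+a_41_S)\,\chi_sw_B\beta+e'.\tag{S4}$$

The scalars $a_i$ depend on $(A,s,S)$ and satisfy $|a_i|\le CE$. The remainders satisfy $\|e\|,\|e'\|\le CE\theta^2(\iota+\sqrt{|S|/D})$.

*Step 3: averaging.* Let $\xi^S$ and $\zeta^S$ be the block components of $gC_a\Psi_B$ and $\Psi_A$. The former depend only on $B$ and the latter only on $A$. The squared norms in each family sum to at most one. We must bound

$$\mathbb E\sum_{|S|\le n}\big|\langle\xi^S|\big(|\beta\rangle\langle v|+|v'\rangle\langle\alpha|\big)|\zeta^S\rangle\big|.$$

For a vector $y$ supported on $U\subseteq[D]$ and any block component $\eta$,

$$\sum_{s\in R}\|\langle\chi_sy|\eta\rangle\|^2\le\|\chi_{R,U}\|^2\,\|y\|_\infty^2\,\|\eta\|^2.\tag{S5}$$

The vectors $w_A\alpha$ and $w_B\beta$ have $\|y\|_\infty^2\le2\theta^2/D$. Conditioning on $A$ also gives $\mathbb E\sum_S\iota\|\zeta^S\|^2\le2k/K$. We now apply Cauchy–Schwarz over $(A,s,S)$ to each term of Eq. (S4).

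- For $a_1$ and $a_2$, condition on $A$ and apply Eq. (S5) to $\zeta^S$. The contribution is $O(E\theta/\sqrt K)$.
- For $a_3$, the contribution is at most
$$CE\Big(\mathbb E\sum_S\|\langle\chi_sw_B\beta|\xi^S\rangle\|^2\Big)^{1/2}\Big(\mathbb E\sum_S\iota\|\zeta^S\|^2\Big)^{1/2}.$$
Conditioning on $B$, Eq. (S5) bounds the first root by $O(\theta/\sqrt m)$. The result is $O(E\theta\sqrt{k/(mK)})$.
- For $a_4$, condition on $B$ and apply Eq. (S5) to $\xi^S$ with $(R,U)=(B,S)$. The contribution is $O(E\theta\sqrt{\rho/(mD)})$.
- The remainders contribute $O\big(E\theta^2(\sqrt{k/K}+\sqrt{\rho/D})\big)$, since $|S|\le\rho$. This is covered by the previous two bounds because $\theta\le1/\sqrt m$.

Summing over $a$ and integrating over time proves Eq. (S3). ∎

**Lemma S3 (Few exceptional indices).** *If $n\theta\le\Lambda/2$, one may take $k=0$. For the random choice, if $8\kappa n\theta^2\le\Lambda^2$ and $\Lambda\le4\kappa$, one may take $k=\min\{n,K\}$.*

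*Proof.* The first claim follows from $|L(S)|\le n\theta$. In the second case $n\theta^2\le\Lambda/2$, so an exceptional $s$ satisfies $|\sum_{u\in S}\chi_s(u)w_A(u)|>\Lambda/2$. A set $R$ of $n$ exceptional indices would give

$$n\Lambda^2/4<\|\chi_{R,S}\|^2\,n\theta^2\le2\kappa n^2\theta^2\le n\Lambda^2/4,$$

a contradiction. ∎

Consider the random choice under either hypothesis of Lemma S3, with $n\ge c/(\kappa\theta^2)$. If $m=\lfloor1/(C_0\theta^2)\rfloor$, we use $k\le n$ and $\rho\le\kappa(m+n)$. If $m=\lfloor K/2\rfloor$, we use $k\le K$ and $\rho\le C_0D$. Since $1/K+\kappa/D=O(1/N')$, both cases give

$$|W_T-W_0|\le CEP\Delta T\,\theta\sqrt{(1+n\theta^2)/N'}.\tag{S6}$$

### C. Multiple observables estimation

**Theorem S4 (Square-root lower bound).** *Let $\varepsilon\le c$.*

1. *If $P\le c\max\{\varepsilon^{-1},\varepsilon^{-2}/\log N\}$, there are $M$ diagonal observables that require $T\ge c\sqrt{N'}/(P\varepsilon\Delta)$.*
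2. *If $d=2^q$, $M\le\varepsilon d$ and $P\le c/\varepsilon$, any $M$ distinct nonidentity $Z$ strings require $T\ge c\sqrt M/(P\varepsilon\Delta)$.*
3. *If $\varepsilon\ge N^{-1/5}$ and $P\le c\varepsilon^{-2}\log N$, there are $M$ diagonal observables that require*
$$T\ge\frac{\sqrt N}{P\varepsilon\Delta}\,e^{-C\sqrt{(1+P\varepsilon^2)\log N}}.$$

*Proof.* Expanding the initial copies gives

$$W_0=\mathbb E\sum_{u_1,\dots,u_P}F(\emptyset\oplus u_1\oplus\dots\oplus u_P)\prod_{a=1}^P\alpha(u_a)\beta(u_a).\tag{S7}$$

*Part 1.* Use the random choice with $\Lambda=1/200$ and $n=\lfloor\max\{\Lambda/(2\theta),\Lambda^2/(8\kappa\theta^2)\}\rfloor$. Then $n\ge200P$ and $n\theta^2\le1$. Since $\langle\alpha|\beta\rangle\ge1-\theta^2/2$,

$$W_0\ge e^{-0.01}(1-P/n)(1-P\theta^2/2)>0.98.$$

By Lemma S1, the event $\hat\mu_s\ge\mu_s(A)+2\varepsilon$ has probability at least $2/3$ on input $B$ and at most $1/3$ on input $A$. Equation (S1) gives $|W_T|\le e^{0.01}\cdot2\sqrt2/3<0.96$. Equation (S6) now proves the claim.

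*Part 2.* Use the Pauli choice with $\Lambda=1/200$ and $n=\lfloor\Lambda/(2\theta)\rfloor$. The same bounds on $W_0$ and $W_T$ hold. Here $k=0$ and $\rho\le n$, so the bracket in Eq. (S3) is $O(\theta/\sqrt M+\sqrt{\theta/d})=O(\theta/\sqrt M)$.

*Part 3.* The hypotheses force $N\ge c^{-5}$, so terms that are $o(1)$ as $N\to\infty$ can be made as small as needed. Use the random choice with $n=\lceil200P+\theta^{-2}\rceil$ and $\Lambda^2=8\kappa n\theta^2$. For small enough $c$,

$$E\le K^{1/20},\qquad\Lambda\le4\kappa,\qquad P\theta^2\le\kappa,\qquad m,n=O(K^{2/5}\log K).$$

We first show that $\Xi$ can be chosen to satisfy, in addition to Eq. (S2),

$$\mathbb E_{s\notin A}\,G(S)^2\le2.1\qquad\text{for all }A\text{ and all }|S|\le n.\tag{S8}$$

Fix $A$, $S$ and the rows in $A$. The variables $G(S)^2\in[0,E^2]$ for different $s\notin A$ are independent, and

$$G(S)^2\le1+\prod_{u\in S}\big(1+\chi_s(u)w_A(u)\big).$$

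The mean of the product factors over the columns of $\Xi$. An unpaired $u\in S$ contributes $1$. Two opposite columns $u,u'\in S$ contribute $1-w_A(u)w_A(u')\in[0,1]$, because $w_A(u)$ and $w_A(u')$ have the same sign. Hence $G(S)^2$ has mean at most $2$. By Hoeffding's inequality and a union bound, Eq. (S8) fails with probability at most $e^{O((m+n)\log K)-\Omega(K/E^4)}=o(1)$.

Next we bound the initial progress. All terms in Eq. (S7) are nonnegative. When the $u_a$ are distinct and $|\sum_a\ell(u_a)|\le\Lambda$, the term equals $(1-P/n)\prod_ap_B(u_a)$. Under $p_B^{\otimes P}$, a repetition has probability at most $P^2/D=o(1)$. The mean of $\ell$ is half the relative entropy of $p_B$ from $p_A$, so it lies in $[0,\theta^2/2]$. Markov's inequality gives

$$\Pr\Big[\big|\textstyle\sum_a\ell(u_a)\big|>\Lambda\Big]\le\dfrac{P\theta^2+P^2\theta^4}{\Lambda^2}\le\dfrac1{800}.$$

Thus $W_0>0.98$.

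Finally, let $\mathcal L=\{j:\hat\mu_j\ge3\varepsilon\}$, replaced by the empty set if it has more than $C_0/\varepsilon^2$ elements. By Lemma S1, no replacement occurs when the estimates are correct. The same lemma shows that $|\mu_s(A)|\le\varepsilon$ except with probability $O(1/(\varepsilon^2K))=o(1)$, and then $\mu_s(B)\ge4\varepsilon$.

So $s\notin\mathcal L$ has average probability at most $1/3+o(1)$ on input $B$. On input $A$, the event $s\in\mathcal L$ has average probability $O(1/(\varepsilon^2K))=O(K^{-3/5})$. Splitting $W_T$ over these two events and using Eq. (S8),

$$|W_T|\le\sqrt{2.1\,(1/3+o(1))}+O(EK^{-3/10})<0.9.$$

Equation (S6) completes the proof, since $\Lambda=O(\sqrt{(1+P\varepsilon^2)\log N})$ and the remaining factors are poly-logarithmic in $N$. ∎

### D. A light cone for parallel evolution

The notation in this subsection is independent of the preceding one. For a random state $|v\rangle=D^{-1/2}\sum_{x=1}^Dz_x|x\rangle$, purification replaces the ket $|v\rangle$ in register $a$ by the isometry $V_a=V_a^++V_a^-$, where

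$$V_a^+|S\rangle=D^{-1/2}\sum_{x\notin S}|x\rangle_a|S\cup\{x\}\rangle,\qquad V_a^-|S\rangle=D^{-1/2}\sum_{x\in S}|x\rangle_a|S\setminus\{x\}\rangle.$$

**Lemma S5 (Occupation of a hidden state).** *Let $\gamma=1+P/D$. If a unit vector $\Psi$ has mean record size $\bar n$, then for either sign*

$$\sum_{a=1}^P\|(V_a^\pm)^\dagger\Psi\|^2\le\gamma\bar n+P/D.$$

*Proof.* It suffices to treat a fixed record size $n$. Since $(V_a^-)^\dagger V_a^-=|S|/D$, the operator $(V_a^-)^\dagger$ has squared norm at most $(n+1)/D$ on this sector. This proves the claim for the minus sign.

For the plus sign, the case $n=0$ is trivial. Otherwise, represent $|S\rangle$ by its normalized symmetrization in $(\mathbb C^D)^{\otimes n}$. Removing $x$ from $S$ is then $\sqrt n\,\langle x|$ on the first factor. Hence $\|(V_a^+)^\dagger\Psi\|^2=n\langle\Psi|\Phi_a|\Psi\rangle$, where $\Phi_a$ projects register $a$ and that factor onto the $D$-dimensional maximally entangled state. For $a\ne b$ we have $\|\Phi_a\Phi_b\|=1/D$. The norm of $\sum_a\Phi_a$ equals that of the block matrix $(\Phi_a\Phi_b)_{a,b}$, which is at most $1+(P-1)/D$. ∎

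**Theorem S6 (Plateau lower bound).** *Let $\lambda=\log_2(2\min\{P,d\})$. If $P\varepsilon^2\lambda\le c$, there is a single observable that requires*

$$T\ge\frac{c}{\lambda^3\Delta}\cdot\frac d{P+d}.$$

*Proof.* We construct a chain, bound the growth of the record along it, and compare the two values of a hidden sign.

*The chain.* Put $j=\lceil\lambda/2\rceil$, $L=2j+1$, $D=\lfloor(d-3)/(2j)\rfloor\ge1$ and $J=(L+1)^2\Delta$. Let $o,v_0,v_L$ be three fixed basis vectors. Let $v_1,\dots,v_{L-1}$ be independent random-sign states on disjoint sets of $D$ further basis vectors. For a hidden sign $b$, set $b_j=b$ and $b_k=1$ for $k\ne j$. Writing $[x]=|x\rangle\langle x|$, define

$$H_b=J[v_0-\varepsilon o]+J\sum_{k=0}^{L-1}[v_k-b_kv_{k+1}]+2J\Pi_\perp,$$

where $\Pi_\perp$ projects onto the complement of $\operatorname{span}\{o,v_0,\dots,v_L\}$. The kernel is spanned by

$$o+\varepsilon\sum_{k\le j}v_k+b\varepsilon\sum_{k>j}v_k.$$

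A vector $\sum_kx_kv_k$ has energy $J(|x_0|^2+\sum_k|x_k-b_kx_{k+1}|^2)$. By telescoping and Cauchy–Schwarz, this is at least $J\|x\|^2/(L+1)^2$. Thus $H_b\ge\Delta$ on the hyperplane $o^\perp$, and the min–max principle shows that the gap is at least $\Delta$.

The observable $|o\rangle\langle v_L|+|v_L\rangle\langle o|$ has expectation value $2b\varepsilon/(1+(L+1)\varepsilon^2)$, so a correct estimate reveals $b$. The supplied copies are within trace distance $\varepsilon\sqrt{P(L+1)}\le1/15$ of $o^{\otimes P}$. We may therefore start the protocol in $o^{\otimes P}$, with empty records, and it still finds $b$ with probability at least $0.6$.

*Growth of the record.* The terms $[v_k]$ with $0<k<L$ cancel against $\Pi_\perp$. So, up to a fixed operator, the purified Hamiltonian on one register is

$$-J\sum_kb_k\big(V_kV_{k+1}^\dagger+V_{k+1}V_k^\dagger\big).$$

Here $V_k$ is the isometry for $v_k$, with $V_0=|v_0\rangle$ and $V_L=|v_L\rangle$.

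Let $\hat n_k$ be the size of the record of $v_k$. Put $y_k=\gamma\langle\hat n_k\rangle+P/D$ for $0<k<L$, and $y_0=y_L=P$. Lemma S5 gives $\sum_a\|V_{k,a}^\dagger\Psi\|^2\le4y_k$, and the same bound with $V_k^+-V_k^-$ in place of $V_k$. Since $[\hat n_k,V_kV_{k\pm1}^\dagger]=(V_k^+-V_k^-)V_{k\pm1}^\dagger$, Cauchy–Schwarz yields

$$|\dot y_k|\le8J\gamma\sqrt{y_k}\,\big(\sqrt{y_{k-1}}+\sqrt{y_{k+1}}\big).$$

Operations between segments do not change $y_k$. Suppose $16J\gamma T\le1$, and let $Y_k$ be the maximum of $\sqrt{y_k}$ over all times and both values of $b$. Integration gives

$$Y_k\le\sqrt{P/D}+\tfrac14(Y_{k-1}+Y_{k+1}).$$

For $Z_i=\max_{i\le k\le L-i}Y_k$, this implies $Z_i\le\sqrt{P/D}+Z_{i-1}/2$ for $i\ge1$. As $Z_0=\max\{\sqrt P,Z_1\}$, we also have $Z_0\le2\sqrt P$. Since $4^j\ge\min\{P,d\}$,

$$Z_j\le2\sqrt{P/D}+2^{1-j}\sqrt P\le4\sqrt\gamma.$$

*Distinguishing the signs.* The two Hamiltonians differ by $2J(V_jV_{j+1}^\dagger+V_{j+1}V_j^\dagger)$. Therefore

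$$\Big|\frac{d}{dt}\langle\Psi_-|\Psi_+\rangle\Big|\le4J(2Z_j)^2\le256J\gamma.$$

The overlap starts at $1$ and, by Eq. (S1), ends with modulus below $0.98$. Whether or not $16J\gamma T\le1$, we conclude that $T\ge c/(J\gamma)$. Finally, $J=O(\lambda^2\Delta)$ and $\gamma=O(\lambda(P+d)/d)$. ∎

## S3. Parallel catalytic readout protocols

In this section, $\widetilde O$ hides poly-logarithmic factors in $P$, $1/\delta$ and the task parameters ($\tau$, $\nu\sigma$, $r$, $M/\varepsilon$). It hides no dependence on $d$ or $\|H\|$.

### A. Acceleration by optimal cloning

**Lemma S7 (Cloning acceleration).** *Let $1\le n\le P$, and let $h$ be a Hamiltonian on $\mathbb C^k$ with a known norm bound. On the symmetric subspace, $(e^{-ith})^{\otimes n}$ can be implemented to any accuracy, up to a global phase, by $P$-parallel evolution under $h$ for elapsed time $|t|(n+k)/(P+k)$.*

*Proof.* Describe the symmetric subspaces by bosonic operators $a_1,\dots,a_k$. On $p$ particles, $\sum_xa_xa_x^\dagger=p+k$. Hence

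$$\mathcal W_p=(p+k)^{-1/2}\sum_xa_x^\dagger\otimes|x\rangle$$

is an isometry that adds one particle and one ancilla. Put $\tilde h=\sum_{x,y}h_{xy}a_ya_x^\dagger$. This is the sum of $h$ over all particles, plus the scalar $\operatorname{tr}h$. The identity $\sum_za_za_ya_x^\dagger a_z^\dagger=a_y(\sum_za_za_z^\dagger)a_x^\dagger$ gives

$$\mathcal W_p^\dagger\tilde h\mathcal W_p=\frac{p+1+k}{p+k}\,\tilde h.$$

Thus $\mathcal W=\mathcal W_{P-1}\cdots\mathcal W_n$ satisfies $\mathcal W^\dagger\tilde h\mathcal W=\frac{P+k}{n+k}\tilde h$.

Let $\mathcal R=2\mathcal W\mathcal W^\dagger-\mathbb 1$, which does not depend on $h$, and let $t'=t(n+k)/(P+k)$. By the Lie product formula,

$$\big(\mathcal Re^{-it'\tilde h/2q}\big)^{2q}\longrightarrow e^{-it'(\tilde h+\mathcal R\tilde h\mathcal R)/2}\qquad(q\to\infty),$$

uniformly over bounded $h$. The limit preserves the range of $\mathcal W$ and acts there as $\mathcal We^{-it\tilde h}\mathcal W^\dagger$. Encoding, applying this sequence and decoding takes elapsed time $|t'|$ for every $q$. ∎

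### B. Collective phase kickback

**Lemma S8 (Collective kickback).** *Let $G_b$ be known Hermitian operators with $\|G_b\|\le\tau$. Except with probability $\delta$, one can implement*

$$|b\rangle|\psi\rangle^{\otimes P}\longmapsto e^{i\langle\psi|G_b|\psi\rangle}|b\rangle|\psi\rangle^{\otimes P}$$

*on any superposition of $b$, to Euclidean error $\delta$ and up to a global phase. The elapsed time is $\widetilde O[\Delta^{-1}(\tau/P+d/(P+d))]$.*

*Proof.* First estimate the ground energy $E_0$. Fanning out one control qubit to all devices gives the eigenphase $PE_0t$ in time $t$. Phase estimation therefore finds $E_0$ to within $\Delta/4$ in time $O(\log(1/\delta)/(P\Delta))$, without disturbing the copies. Adding $\Delta/2$ gives a threshold $E_*$ inside the gap, at distance at least $\Delta/4$ from the spectrum.

Take $\Omega\ge\|H-E_*\|$. Controlled evolutions of duration $1/\Omega$ block-encode $X=\sin((H-E_*)/\Omega)$, and $\Pi=|\psi\rangle\langle\psi|=(\mathbb 1-\operatorname{sgn}X)/2$. Singular value transformation then block-encodes $\Pi$ to error $\delta'$ in time $O(\Delta^{-1}\log(1/\delta'))$. The known contraction $G_b/\tau$ has a one-qubit dilation.

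Let $n=\min\{P,d\}$ and store the other $P-n$ copies in ancillas. Each of $n$ devices simulates $e^{i\Pi G_b\Pi/n}$, which multiplies its copy by $e^{i\langle\psi|G_b|\psi\rangle/n}$. All internal errors are chosen polynomially small in $\delta/(n(\tau+2))$. This takes time $\widetilde O((\tau/n+1)/\Delta)$ and $O(1)$ ancilla qubits per device.

For each $b$, the $n$ devices start in the same state and run the same circuit. Their joint state therefore stays in the symmetric subspace of $(\mathbb C^k)^{\otimes n}$ with $k=O(d)$. Every evolution segment can be written with $h=\pm|1\rangle\langle1|\otimes H$, on a schedule independent of $b$. Applying Lemma S7 to each segment multiplies the time by $(n+k)/(P+k)=O(n/P)$. The result is $\widetilde O((\tau+n)/(P\Delta))$, and $n/P\le2d/(P+d)$. ∎

**Lemma S9 (Product probe).** *Let $L_1,\dots,L_K$ be known Hermitian operators with $\sum_j\|L_j\|^2\le\sigma^2$, and put $x_j=\langle\psi|L_j|\psi\rangle$. For any $\nu>0$ and integer $R\ge1$, one can prepare*

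$$\Big[\bigotimes_{j=1}^K\Big(\cos\frac{\nu x_j}{\sqrt R}\,|0\rangle+i\sin\frac{\nu x_j}{\sqrt R}\,|1\rangle\Big)\Big]^{\otimes R}\otimes|\psi\rangle^{\otimes P}\tag{S9}$$

*to trace distance $\delta$. The elapsed time is $\widetilde O[\Delta^{-1}(\nu\sigma/P+d/(P+d))]$, independently of $R$.*

*Proof.* The state $|0\rangle^{\otimes KR}$ is the uniform superposition of Pauli-$X$ eigenstates, labeled by $b\in\{\pm1\}^{K\times R}$. Exact kickback with $G_b=\nu R^{-1/2}\sum_{j,l}b_{jl}L_j$ produces Eq. (S9).

Every monomial in the signs has mean $0$ or $1$. Expanding the power and using Khintchine's inequality,

$$\mathbb E_b\langle\psi|G_b^{2p}|\psi\rangle\le\mathbb E_b\Big(\nu R^{-1/2}\sum_{j,l}b_{jl}\|L_j\|\Big)^{2p}\le(2p\nu^2\sigma^2)^p.$$

Put $\tau=2\nu\sigma\sqrt p$, and set to zero the eigenvalues of $G_b$ that exceed $\tau$ in modulus. This changes the phase by at most $\tau^{1-2p}\langle\psi|G_b^{2p}|\psi\rangle$, whose mean is at most $\tau2^{-p}$. Since $|e^{ix}-1|^2\le2|x|$, the squared error of the probe state is at most $2\tau2^{-p}$. Choose $p=O(\log((2+\nu\sigma)/\delta))$ and apply Lemma S8 to the truncated operators. ∎

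### C. Ground-state replication

**Theorem S10 (Parallel catalytic replication).** *For all $P,r\ge1$, one can map $|\psi\rangle^{\otimes P}$ to within trace distance $\delta$ of $|\psi\rangle^{\otimes(P+r)}$ in elapsed time $\widetilde O[\Delta^{-1}(\sqrt{dr}/P+d/(P+d))]$, where the hidden factors also include $\log d$.*

*Proof.* Embed $\mathbb C^d$ in $q$ qubits with $2^q<2d$. Let $L_j$ be the compression to $\mathbb C^d$ of $2^{-q/2}\mathsf P_j$, where $\mathsf P_j$ runs over all $4^q$ Pauli strings. We may take $\sigma^2=2d$, and purity gives $\sum_jx_j^2=1$. The fixed unitary

$$|j\rangle\mapsto2^{-q/2}(\mathsf P_j\otimes\mathbb 1)\sum_u|u\rangle|u\rangle$$

maps $\sum_jx_j|j\rangle$ to $|\psi\rangle|\bar\psi\rangle$.

Prepare Eq. (S9) with $\nu^2=4r+16\log(1/\delta)$, and measure the Hamming weight of each of the $R$ blocks. A block has weight one with probability $(\nu^2/R)(1+O(\nu^2/R))$. Its state is then proportional to $\sum_j\tan(\nu x_j/\sqrt R)|j\rangle$, where $j$ labels the excited qubit. This is within $O(\nu^2/R)$ of $\sum_jx_j|j\rangle$, so the block yields a copy of $|\psi\rangle$.

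We may take $R$ arbitrarily large at no cost in Hamiltonian time. The expected number of such blocks is then at least $\nu^2/2$, and Chernoff's bound gives at least $r$ of them except with probability $\delta$. Rescaling $\delta$ completes the proof. ∎

### D. Multiple observables estimation

**Theorem S11 (Optimal catalytic readout).** *For every $P\ge1$, there is a protocol that, with probability at least $1-\delta$, estimates all $\mu_j$ to error $\varepsilon$ and returns a state within trace distance $\delta$ of $|\psi\rangle^{\otimes P}$. Its elapsed time is*

$$\widetilde O\left[\frac1\Delta\left(\frac{\sqrt N}{P\varepsilon}+\frac d{P+d}\right)\right].$$

*Proof.* If $M\le d$, apply Lemma S9 with $L_j=O_j$ and $\sigma^2=M$. Measure every probe qubit in the Pauli-$Y$ basis. Let $\hat\mu_j$ be the sum of the $R$ outcomes for observable $j$, divided by $2\nu\sqrt R$. Each outcome has mean $\sin(2\nu\mu_j/\sqrt R)$, so the bias is below $\varepsilon/2$ for large $R$. By Hoeffding's inequality, a further deviation of $\varepsilon/2$ has probability at most $2e^{-\nu^2\varepsilon^2/2}$. Thus $\nu=O(\varepsilon^{-1}\sqrt{\log(M/\delta)})$ suffices.

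If $M>d$, use Theorem S10 to produce $r=O(\varepsilon^{-2}\log M\log(M/\delta))$ new copies, and apply shadow tomography to them. Here $\log d\le\log M$.

In both cases, run the preparation with error $c\delta^3$. The mean infidelity of the returned registers is then at most $c\delta^3$. By Markov's inequality, their state conditioned on the measurement outcomes is within trace distance $\delta$ of $|\psi\rangle^{\otimes P}$, except with probability $c\delta$. A union bound completes the proof. ∎

*Proof of Theorem 1.* The upper bound is Theorem S11, with $\log P=O(\log(1/\varepsilon))$. The assumed range of $P$ meets the hypotheses of Theorem S4(1) and Theorem S6. Moreover, $N'=\Omega(N/\log M)$ and $\lambda=O(\log(1/\varepsilon))$. The worst-case time is at least the larger of these two lower bounds, and hence at least half their sum. ∎

## References

1. K. Wada and N. Yoshioka, *Copy-scarce learning of ground states*, arXiv:2609.38513.
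2. E. Farhi, D. Gosset, A. Hassidim, A. Lutomirski, D. Nagaj and P. Shor, Phys. Rev. Lett. **105**, 190503 (2010).
3. C.-F. Chen and R. King, *Catalytic tomography of ground states*, arXiv:2512.10247.
4. S. Aaronson, *Shadow tomography of quantum states*, STOC 2018.
5. F. G. Jeronimo, Q. Huang and L. Liu, *Dimension-free polylogarithmic quantum shadow tomography*, arXiv:2608.06345.
6. S. Grewal, A. Pelecanos, J. Spilecki, E. Tang and J. Wright, *Pretty good shadow tomography*, arXiv:2610.06781.
7. C.-F. Chen and A. Gilyén, *Efficiently estimating quantum thermal properties from exponentially fewer samples*, arXiv:2603.16845.
8. Z. Hao, X. Li, Q. Liu and W. Zhan, *More is less: Optimal security for Haar quantum money and more*, arXiv:2609.40184.
9. S. Aaronson and P. Christiano, *Quantum money from hidden subspaces*, arXiv:1203.4740.
10. N.-H. Chia, K.-M. Chung, Y.-C. Hsieh, H.-H. Lin, Y.-T. Lin and Y.-C. Shen, *On the impossibility of general parallel fast-forwarding of Hamiltonian simulation*, arXiv:2305.12444.
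11. M. Zhandry, *How to record quantum queries, and applications to quantum indifferentiability*, CRYPTO 2019.
12. G. Alagic, C. Majenz and A. Russell, *Efficient simulation of random states and random unitaries*, EUROCRYPT 2020.
13. A. Ambainis, *Quantum lower bounds by quantum arguments*, STOC 2000; P. Høyer, T. Lee and R. Špalek, *Negative weights make adversaries stronger*, STOC 2007.
14. A. Belovs and A. Rosmanis, *Tight quantum lower bound for approximate counting with quantum states*, arXiv:2002.06879.
15. M. Kearns, *Efficient noise-tolerant learning from statistical queries*, J. ACM **45**, 983 (1998).
16. E. H. Lieb and D. W. Robinson, Commun. Math. Phys. **28**, 251 (1972).
17. W. J. Huggins *et al.*, Phys. Rev. Lett. **129**, 240501 (2022); J. van Apeldoorn, A. Cornelissen, A. Gilyén and G. Nannicini, *Quantum tomography using state-preparation unitaries*, SODA 2023.
18. A. Cornelissen, Y. Hamoudi and S. Jerbi, *Near-optimal quantum algorithms for multivariate mean estimation*, STOC 2022.
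19. R. F. Werner, *Optimal cloning of pure states*, Phys. Rev. A **58**, 1827 (1998).
20. D. Trillo, B. Dive and M. Navascués, *Translating uncontrolled systems in time*, arXiv:1903.10568.
21. A. Gilyén, Y. Su, G. H. Low and N. Wiebe, *Quantum singular value transformation and beyond*, STOC 2019.
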